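\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Sharp stability of half-spaces in the Ehrhard--Borell\\ and Ehrhard--Gr\"unbaum inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
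\maketitle

\begin{abstract}
The Ehrhard--Borell inequality bounds the Gaussian measure of a Minkowski combination of two sets in $\R^n$, and parallel half-spaces are extremal. For arbitrary Borel sets whose measures are bounded away from $0$ and $1$, we determine how the deficit controls the distance $\varepsilon$ to a pair of parallel half-spaces. For a convex combination with weight $\lambda$ of sets of measures $\Phi(a_1)$ and $\Phi(a_2)$, the deficit is at least a constant times $\lambda(1-\lambda)(a_1-a_2)^2\varepsilon^3/\sqrt n$. For $n\geq2$, this is optimal in all four factors at once. For coefficients in a compact subset of the interior of Borell's range, the deficit is at least a dimension-free constant times $\varepsilon$, which is again optimal.

We also prove a dimension-free stability theorem, with the optimal exponent, for the Gaussian Gr\"unbaum inequality of Fradelizi, Langharst, Liu, Mar\'in Sola and Tang, for convex sets under the same restriction on the measure.
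\end{abstract}

\noindent{\small Keywords: Ehrhard's inequality, Gr\"unbaum's inequality, Gaussian measure, stability, maximum principle.}

\tableofcontents

\section{Introduction}
A hyperplane through the barycenter of a convex body in $\R^n$ leaves at least the fraction $(n/(n+1))^n$ of the volume on either side. This is Gr\"unbaum's inequality \cite{Gru60}. Its Gaussian counterpart was found by M. Fradelizi, D. Langharst, J. Liu, F. Mar\'in Sola and S. Tang \cite{FLLMT}. Let $\gamma$ denote the standard Gaussian measure in any dimension, let $\phi$ and $\Phi$ be its density and distribution function on $\R$, and put
\[
H_{u,a}=\{y\in\R^n:\ip yu\leq a\},\qquad u\in\s^{n-1},\ a\in\R .
\]
Suppose $K$ is convex, $\gamma(K)=\Phi(a)$, and $H^-$ is a half-space whose boundary contains the Gaussian barycenter $g_\gamma(K)=\gamma(K)^{-1}\int_Ky\,d\gamma(y)$. Then \cite[Theorem 1.3]{FLLMT} asserts that
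\begin{equation}\label{eq:EG}
\Phi^{-1}(\gamma(K\cap H^-))\geq-\frac{\phi(a)}{\Phi(a)},
\end{equation}
with equality only for half-spaces.

Both \eqref{eq:EG} and its equality case come from Ehrhard's inequality. Call a pair of positive numbers $(\alpha_1,\alpha_2)$ \emph{admissible} if $|\alpha_1-\alpha_2|\leq1\leq\alpha_1+\alpha_2$. For such a pair, and for Borel sets $A_1,A_2\subset\R^n$ with $\gamma(A_i)=\Phi(a_i)\in(0,1)$, the Ehrhard--Borell inequality states that
\begin{equation}\label{eq:EB}
\delta:=\Phi^{-1}\big(\gamma(\alpha_1A_1+\alpha_2A_2)\big)-\alpha_1a_1-\alpha_2a_2\geq0 .
\end{equation}
For $\alpha_1+\alpha_2=1$, this is due to A. Ehrhard \cite{Ehr83} for convex sets, to R. Lata\l a \cite{Lat96} when one set is convex, and to C. Borell \cite{Bor03} in general. The full range is from \cite{Bor07}; see also \cite{BH09}. Versions for convex sets and some heavy-tailed measures have recently appeared in \cite{HTW26,BMZ26}.

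The equality cases were found by Ehrhard \cite{Ehr86} in the convex setting, and by Y. Shenfeld and R. van Handel \cite{SvH18} in general. Parallel half-spaces are always extremal. They are the only extremizers in the interior of the admissible range, and also for convex combinations with $a_1\neq a_2$.

Much is known about near equality in neighboring inequalities. For Gaussian isoperimetry, which is a limiting case of \eqref{eq:EB}, the works \cite{CFMP11,MN15,Eld15} led to the sharp dimension-free theorem of \cite{BBJ17}. For the Brunn--Minkowski inequality, sharp stability was proved for convex sets in \cite{FMP09}, and much later for general sets in \cite{FHT23}, after \cite{FJ17}. The Pr\'ekopa--Leindler inequality is treated in \cite{FHT25}. We know of no published quantitative form of \eqref{eq:EB} for Borel sets.

The purpose of this work is to determine the rate at which near equality in \eqref{eq:EB} forces the sets toward half-spaces. We measure the distance by
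\[
\varepsilon:=\min_{u\in\s^{n-1}}\big(\gamma(A_1\triangle H_{u,a_1})+\gamma(A_2\triangle H_{u,a_2})\big).
\]
Throughout, $M\geq1$ is a fixed number. The letters $c,C$ denote positive constants that depend only on $M$, and the same holds for the constants implicit in $O(\cdot)$. In particular, none of them depends on $n$. Our first theorem concerns Ehrhard's original inequality.

\begin{thm}\label{t:convex}
Let $\lambda\in(0,1)$ and $(\alpha_1,\alpha_2)=(1-\lambda,\lambda)$. Let $A_1,A_2\subset\R^n$ be Borel sets with $|a_1|,|a_2|\leq M$. Then
\[
\delta\geq c\,\lambda(1-\lambda)\,(a_1-a_2)^2\,\frac{\varepsilon^3}{\sqrt n}.
\]
\end{thm}

The bound has to vanish when $a_1=a_2$, because every convex set $A_1=A_2$ is then extremal. In that case \eqref{eq:EB} is just the log-concavity of $\gamma$, which is the subject of \cite{FHT25}. Theorem~\ref{t:convex} thus covers the case in which Ehrhard's inequality says more than log-concavity.

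In the interior of the admissible range, the dimension disappears and the rate is linear.

\begin{thm}\label{t:interior}
Let $0<\alpha_1,\alpha_2\leq M$ satisfy $|\alpha_1-\alpha_2|\leq1-\frac1M$ and $\alpha_1+\alpha_2\geq1+\frac1M$. Let $A_1,A_2\subset\R^n$ be Borel sets with $|a_1|,|a_2|\leq M$. Then
\[
\delta\geq c\,\varepsilon .
\]
\end{thm}

Neither theorem can be improved, apart from the value of $c$, even for convex sets.

\begin{prop}\label{p:sharp}
Let $n\geq2$, $a_1,a_2\in[-M,M]$ and $0<t\leq c$. There are convex sets in $\R^n$ of measures $\Phi(a_1),\Phi(a_2)$ such that $ct\leq\varepsilon\leq Ct$ and, for all coefficients $(1-\lambda,\lambda)$,
\[
\delta\leq C\lambda(1-\lambda)(a_1-a_2)^2\frac{t^3}{\sqrt n}.
\]
For coefficients as in Theorem~\ref{t:interior} and any $n\geq1$, there are convex sets with $|a_1|,|a_2|\leq 1$, with $\varepsilon>0$ arbitrarily small, and with $\delta\leq C\varepsilon$.
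\end{prop}

The factor $1/\sqrt n$ is the rate in the central limit theorem, and Theorem~\ref{t:convex} contains a reverse Berry--Esseen bound. From now on, $G$ is a standard Gaussian vector.

\begin{cor}\label{c:BE}
For every even convex function $f:\R^n\to\R$ and every non-degenerate normal random variable $Z$,
\[
\sup_{r\in\R}\big|\Pp(f(G)\leq r)-\Pp(Z\leq r)\big|\geq\frac c{\sqrt n},
\]
where $c>0$ is universal.
\end{cor}

\noindent The order $1/\sqrt n$ is attained by $f(y)=|y|^2$. Our last theorem returns to \eqref{eq:EG}. Although that inequality is deduced from convex combinations, its stability does not depend on the dimension.

\begin{thm}\label{t:grun}
Let $K\subset\R^n$ be convex, with $\gamma(K)=\Phi(a)$ and $|a|\leq M$. Let $u\in\s^{n-1}$ and $H^-=H_{u,\ip{g_\gamma(K)}u}$, and set
\[
\Delta=\Phi^{-1}(\gamma(K\cap H^-))+\frac{\phi(a)}{\Phi(a)},\qquad
e=\frac1{\gamma(K)}\int_{K\triangle H_{u,a}}|\ip yu-a|\,d\gamma(y).
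\]
Then $ce\leq\Delta\leq e$. In particular, $\Delta\geq c\,\gamma(K\triangle H_{u,a})^2$. For $n\geq2$, the exponent $2$ is optimal.
\end{thm}

Let us describe the method. Like the proofs in \cite{Bor03,BH09,SvH18}, it applies a maximum principle to the heat extensions of the three sets, composed with $\Phi^{-1}$. The use of such functions to detect half-spaces quantitatively comes from \cite{MN15}, and our notion of asymmetry is a truncated variant of the barycentric ones in \cite{Eld15,BBJ17}. The new step is to run the three heat flows at \emph{different speeds}. Half-spaces do not feel the difference, while other sets produce a gain proportional to their asymmetry. For convex combinations the speeds are forced to be equal. Dilating one set by a factor $1+O(\eta^2)$ allows them to differ by $\eta$, and balancing the gain against the cost of this dilation gives $\varepsilon^3/\sqrt n$.

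The paper is organized as follows. Section~\ref{sec:single} contains estimates for a single set. Theorems~\ref{t:convex} and~\ref{t:interior} are proved in Section~\ref{sec:main}, which ends with the proofs of Proposition~\ref{p:sharp} and Corollary~\ref{c:BE}. Theorem~\ref{t:grun} is proved in Section~\ref{sec:grun}.

\section{Results for a single set}\label{sec:single}
We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$, and $\|\cdot\|$ for the Hilbert--Schmidt norm of a matrix.

\subsection{On sets close to a half-space}
\begin{lem}\label{l:slab}
Let $\ell(y)=z+\ip vy$, with $|z|\leq M$ and $\frac12\leq|v|\leq1$. For every measurable $E\subset\R^n$ and every polynomial $R$ of degree at most two,
\[
\int_E|R|\,d\gamma\leq C\|R\|_2\Big(\int_E\min\{|\ell|,1\}\,d\gamma\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
First let $n=1$ and $R(t)=1+t^2$, and denote the last integral by $m$. The set $\{|\ell|\leq\sqrt m\}$ has length at most $4\sqrt m$. The set $E\cap\{\sqrt m<|\ell|\leq1\}$ has measure at most $\sqrt m$. On both sets, $R\leq C$. The set $E\cap\{|\ell|>1\}$ has measure at most $m$, and there we use the Cauchy--Schwarz inequality. Hence $\int_ER\,d\gamma\leq C\sqrt m$.

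In general, write $y=(t,x)$, where $t$ is the coordinate along $v$, and expand $R=R_0(x)+R_1(x)t+R_2(x)(t^2-1)$. By orthogonality, $\|R_j\|_2\leq\|R\|_2$. Moreover $|R|\leq(1+t^2)\sum_j|R_j(x)|$. Apply the first case for each $x$, and then the Cauchy--Schwarz inequality in $x$.
\end{proof}

To a measurable set $A$ with $0<\gamma(A)<1$ we attach
\[
z=\Phi^{-1}(\gamma(A)),\qquad v=\frac1{\phi(z)}\int_Ay\,d\gamma(y),\qquad q=1-|v|^2,
\]
and the functions $\ell(y)=z+\ip vy$ and $f=\mathbf 1_{\{\ell>0\}}-\mathbf 1_A$. Among sets of a given measure, half-spaces maximize the integral of a linear function. Therefore $|v|\leq1$, with equality for half-spaces. Note also that $f\ell\geq0$. We define the \emph{asymmetry} of $A$, and its distance to the half-space with normal $u$, by
\[
\cA(A)=q^2+\int f\tanh\ell\,d\gamma,\qquad
\cE(A,u)=\int_{A\triangle H_{u,z}}\min\{|\ip yu-z|,1\}\,d\gamma(y).
\]

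\begin{lem}\label{l:asym}
Suppose $|z|\leq M$ and write $\cA=\cA(A)$. Then:
\begin{enumerate}
\item $\int f\ell\,d\gamma\leq q$ and $q^2\leq\cA\leq2q$;
\item $\int|fR|\,d\gamma\leq C\sqrt{\cA}\,\|R\|_2$ for all polynomials $R$ of degree at most two;
\item $c\,\gamma(A\triangle H_{u,z})^2\leq\cE(A,u)\leq C(\cA+|u+v|^2)$ for all $u\in\s^{n-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\int_A\ell\,d\gamma=z\Phi(z)+|v|^2\phi(z)$. Since $|v|\leq1$, Jensen's inequality gives $\int\ell_+\,d\gamma\leq\E(z+G_1)_+=z\Phi(z)+\phi(z)$. Subtracting gives item 1.

If $|v|\geq\frac12$, item 2 is Lemma~\ref{l:slab} with $E=\{f\neq0\}$. Otherwise $\cA\geq\frac12$, and item 2 is trivial.

Put $\ell'(y)=z-\ip uy$. The first inequality of item 3 is Lemma~\ref{l:slab} for $\ell'$ and $R=1$. For the second, $A\triangle H_{u,z}$ is covered by $\{f\neq0\}$ and $E=\{|\ell'|\leq|\ell-\ell'|\}$. Since $\|\ell-\ell'\|_2=|u+v|$, item 2 gives
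\[
\int|f|\min\{|\ell'|,1\}\,d\gamma\leq C\cA+C\sqrt{\cA}\,|u+v|.
\]
The number $m=\int_E\min\{|\ell'|,1\}\,d\gamma$ satisfies $m\leq\int_E|\ell-\ell'|\,d\gamma\leq C|u+v|\sqrt m$, by Lemma~\ref{l:slab}. Thus $m\leq C|u+v|^2$.
\end{proof}

\subsection{The heat extension}
For $x\in\R^n$ and $\sigma>0$, let $P(x,\sigma)=\Pp(x+\sigma G\in A)$, and define
\[
U=\sigma\,\Phi^{-1}(P),\qquad v=\nabla_xU,\qquad W=\nabla^2_xU,\qquad q=1-|v|^2 .
\]
Then $U/\sigma$, $v$ and $q$ are the quantities $z$, $v$ and $q$ attached above to the set $(A-x)/\sigma$. In particular, $|v|\leq1$ everywhere. The operator
\[
\cL=\sigma^2\Delta_x-\sigma\partial_\sigma
\]
annihilates the Gaussian kernel, so $\cL P=0$. Substituting $P=\Phi(U/\sigma)$ gives the first identity below, and the other two follow by differentiation:
\begin{equation}\label{eq:PDE}
\begin{gathered}
\cL U=-Uq,\qquad \cL v=-qv+2UWv,\\
\cL q=2q|v|^2-4U\ip{Wv}v-2\sigma^2\|W\|^2 .
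\end{gathered}
\end{equation}

\begin{lem}\label{l:hess}
Suppose $|z|\leq M$ and write $\cA=\cA(A)$. Then $\|W(0,1)\|\leq C\sqrt{\cA}$. Moreover,
\[
|U(0,1+h)-U(0,1)|\leq C\big(h\sqrt{n\cA}+nh^2\big)\qquad\text{for }0\leq h\leq c/\sqrt n .
\]
\end{lem}
\begin{proof}
Differentiating $P$ twice at $(0,1)$ gives
\[
\phi(z)(W-z\,v\otimes v)=\int_A(y\otimes y-I)\,d\gamma .
\]
If $N$ is symmetric and $\|N\|=1$, the polynomial $\ip{Ny}y-\tr N$ has $L^2$ norm $\sqrt2$. Testing against $N$ shows that $\|W\|\leq C$, which suffices when $|v|<\frac12$. When $|v|\geq\frac12$, we have
\[
\int_{\{\ell>0\}}(y\otimes y-I)\,d\gamma=-\frac z{|v|^3}\,\phi\Big(\frac z{|v|}\Big)v\otimes v=\big(-z\phi(z)+O(q)\big)v\otimes v .
\]
Subtract the two identities and apply item 2 of Lemma~\ref{l:asym}. This gives $\|W\|\leq C(\sqrt{\cA}+q)\leq C\sqrt{\cA}$.

By \eqref{eq:PDE}, $|\partial_\sigma U(0,1)|=|\tr W+zq|\leq C\sqrt{n\cA}$. For $\sigma\geq1$, differentiating the kernel gives
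\[
|\partial_\sigma P|\leq\E\big||G|^2-n\big|\leq\sqrt{2n},\qquad
|\partial_\sigma^2P|\leq\E\big|(|G|^2-n)^2+n-3|G|^2\big|\leq6n .
\]
So for $1\leq\sigma\leq1+c/\sqrt n$, the number $P(0,\sigma)$ stays away from $0$ and $1$, and $|\partial^2_\sigma U(0,\sigma)|\leq Cn$. Taylor's formula finishes the proof.
\end{proof}

Fix a smooth, concave, non-decreasing $\beta:\R\to\R$ such that $\beta(t)=t$ for $t\leq\frac14$ and $\beta$ is constant on $[\frac12,\infty)$. Then $t/8\leq\beta(t)\leq t$ on $[0,2]$. Put
\[
\cB(x,\sigma)=\beta\big(\cA((A-x)/\sigma)\big).
\]
This function is continuous, and $0\leq\cB\leq2q$.

\begin{lem}\label{l:support}
Consider a point $(x,\sigma)$ with $\frac12\leq\sigma\leq2$ and $|U(x,\sigma)|\leq M$. There is a smooth function $\underline\cB\leq\cB$ such that, at this point, $\underline\cB=\cB$ and
\[
|\nabla_x\underline\cB|\leq C\sqrt q,\qquad|\ip{\nabla_x\underline\cB}v|\leq Cq,\qquad\cL\underline\cB\geq-C\cB .
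\]
If $q>\frac34$ at this point, then $\underline\cB$ is constant near it.
\end{lem}
\begin{proof}
After translating and dilating $A$, we may assume that the point is $(0,1)$. Let $z,\ell,f,\cA$ be attached to $A$. Let $p_\sigma$ be the density of $\sigma G$, and set
\begin{gather*}
\ell_{x,\sigma}(y)=\frac{U(x,\sigma)+\ip{v(x,\sigma)}{y-x}}\sigma,\\
\underline\cA(x,\sigma)=q(x,\sigma)^2+\int f(y)\,g(\ell_{x,\sigma}(y))\,p_\sigma(y-x)\,dy,\qquad g=\tanh .
\end{gather*}
Here $f$ is frozen. Replacing $\mathbf 1_{\{\ell>0\}}$ by $\mathbf 1_{\{\ell_{x,\sigma}>0\}}$ can only increase the integral. Hence $\underline\cA(x,\sigma)\leq\cA((A-x)/\sigma)$, with equality at $(0,1)$. We take $\underline\cB=\beta(\underline\cA)$. The last assertion is then clear, since $q>\frac34$ implies $\cA>\frac12$.

At $(0,1)$, the identities \eqref{eq:PDE} give
\[
\nabla_x\ell_{x,\sigma}(y)=Wy,\qquad\cL\ell_{x,\sigma}(y)=(1-q)\ell(y)+2z\ip{Wv}y-2\tr W .
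\]
Put $R(y)=2z\ip{Wv}y+2(\ip{Wy}y-\tr W)$. Then, at $(0,1)$,
\begin{align*}
\nabla_x\underline\cA&=-4qWv+\int fg'(\ell)\,Wy\,d\gamma+\int fg(\ell)\,y\,d\gamma,\\
\cL\underline\cA&=\cL(q^2)+\int f\Big(g'(\ell)\big((1-q)\ell+R\big)+g''(\ell)|Wy|^2\Big)d\gamma .
\end{align*}
We estimate these with Lemmas~\ref{l:asym} and~\ref{l:hess}. The first two terms of the gradient have norm at most $C\cA$. The third has norm at most $C\sqrt{\cA}$, and its inner product with $v$ satisfies
\[
\Big|\int fg(\ell)(\ell-z)\,d\gamma\Big|\leq(1+|z|)\int f\ell\,d\gamma\leq Cq .
\]
Next, $\cL(q^2)\geq2q\,\cL q\geq-C\cA$ by \eqref{eq:PDE}, and $fg'(\ell)\ell\geq0$. Finally, $\int|fR|\,d\gamma\leq C\sqrt{\cA}\,\|W\|\leq C\cA$ and $\int|Wy|^2d\gamma=\|W\|^2\leq C\cA$. Therefore
\[
|\nabla_x\underline\cA|^2\leq C\cA,\qquad|\ip{\nabla_x\underline\cA}v|\leq Cq,\qquad\cL\underline\cA\geq-C\cA .
\]
The chain rule now gives the claims for $\underline\cB$.
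\end{proof}

\section{The proof of Theorems~\ref{t:convex} and~\ref{t:interior}}\label{sec:main}
The lemmas of Section~\ref{sec:single} will be used with $M$ replaced by a fixed multiple of $M$.

\subsection{Stability: preparation}
We may assume that $A_1$ and $A_2$ are bounded open sets with smooth boundary. Indeed, $a_1$, $a_2$ and $\varepsilon$ are continuous under convergence in $L^1(\gamma)$. Passing to compact subsets of almost full measure can only shrink the Minkowski combination. Compact sets can in turn be replaced by small smooth neighborhoods, since the combination of these lies in a small neighborhood of the original compact combination.

Set $A_3=\alpha_1A_1+\alpha_2A_2$, and let $U_i,v_i,q_i,\cB_i$ be the functions associated with $A_i$. Sums over $i$ or $j$ run over $\{1,2\}$ unless stated otherwise. Our variables are $x_1,x_2\in\R^n$ and $\sigma_1,\sigma_2,\sigma_3>0$. We put
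\[
x_3=\alpha_1x_1+\alpha_2x_2,\qquad\rho_i=\frac{\sigma_i}{\sigma_3},\qquad s_i=\frac{U_i(x_i,\sigma_i)}{\sigma_3},
\]
and write $\rho=(\rho_1,\rho_2)$ and $s=(s_1,s_2)$. The set $(A_3-x_3)/\sigma_3$ equals $\sum_i\alpha_i\rho_i(A_i-x_i)/\sigma_i$. Thus \eqref{eq:EB} gives
\begin{equation}\label{eq:D}
D:=s_3-\alpha_1s_1-\alpha_2s_2\geq0\quad\text{whenever $(\alpha_1\rho_1,\alpha_2\rho_2)$ is admissible.}
\end{equation}
At the point where all $x_i=0$ and all $\sigma_i=1$, we have $D=\delta$.

Choose $k\in\{1,2\}$ so that $\cA_*:=\cA(A_k)$ is the larger of the two asymmetries.

\begin{lem}\label{l:direction}
There is $u\in\s^{n-1}$ such that
\[
c\,\varepsilon^2\leq\cE(A_1,u)+\cE(A_2,u)\leq C\big(\cA_*+|v_1-v_2|^2\big),
\]
where $v_i=v_i(0,1)$. Moreover, $\alpha_1\alpha_2|v_1-v_2|^2\leq C\delta$.
\end{lem}
\begin{proof}
Take $u$ with $v_1=-|v_1|u$. Then $|u+v_1|\leq1-|v_1|^2\leq\sqrt{\cA_*}$, so the first claim follows from item 3 of Lemma~\ref{l:asym}.

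For the second, use \eqref{eq:D} with $\sigma_i=1$, $x_1=\alpha_2h$ and $x_2=-\alpha_1h$, where $|h|\leq1$. On the relevant segments $|U_i|\leq2M$, so the Hessians are bounded by Lemma~\ref{l:hess}. Hence
\[
0\leq\delta-\alpha_1\alpha_2\big(\ip{v_1-v_2}h-C|h|^2\big).
\]
We may assume $C\geq1$, and take $h=(v_1-v_2)/(2C)$.
\end{proof}

\subsection{Stability: shared facts}
For both theorems we shall prove a pointwise bound $D\geq\Theta(\rho,s)\,\cB_k(x_k,\sigma_k)$ with a suitable weight $\Theta$. The next proposition describes what happens if such a bound fails. We write $\Theta_i$ and $\Theta_{ij}$ for the derivatives of $\Theta$ in the variables $s_i$ and $s_j$.

\begin{prop}\label{p:contact}
Let $\Theta(\rho,s)\geq0$ be smooth and supported in $[\frac12,2]^2\times[-5M,5M]^2$. Suppose that $(\alpha_1\rho_1,\alpha_2\rho_2)$ is admissible wherever $\Theta>0$, and that $\Theta+|\Theta_i|\leq\eta\alpha_i$ for $i=1,2$ and some $\eta\leq1$.

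Assume that $D<\Theta\cB_k$ somewhere. Then there is a point at which $\Theta>0$, $B:=\cB_k>0$ and $q:=q_k\geq B/2$, and there are $\xi\in\R^n$ and $L\geq-CB$, with the following properties at that point.
\begin{enumerate}
\item For $i,j\in\{1,2,3\}$,
\[
|v_i-v_j|\leq C\eta,\qquad|\ip{v_i}\xi|\leq Cq,\qquad|q_i-q|+|\ip{v_i-v_j}\xi|\leq C\eta q .
\]
\item If $q>\frac34$, then $\xi=0$, $L=0$, and $|v_3|\leq2|v_i|$ for $i=1,2$.
\item Let $\omega_1,\omega_2\in\R^2$ satisfy $|\sum_i\alpha_i\rho_i\omega_i|=1$. Put $r_i=|\omega_i|^2$ and $w_i=\rho_i\,\omega_i\otimes v_i$. Then
\begin{multline}\label{eq:contact}
q_3\sum_i\alpha_i(1-r_i)s_i+B\sum_{i,j}\Theta_{ij}\ip{w_i}{w_j}\\
+B\sum_i(1-r_i)\rho_i\,\partial_{\rho_i}\Theta+\sum_i\Theta_iy_i<\Theta y_0,
\end{multline}
where
\begin{align*}
y_0&=B|v_3|^2+r_ks_k\ip\xi{v_k+v_3}-r_kL,\\
y_i&=Bs_i\big(1-r_iq_i-r_i\ip{v_i}{v_i+v_3}\big)+2\rho_i\rho_k\ip{\omega_i}{\omega_k}\ip{v_i}\xi .
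\end{align*}
\end{enumerate}
\end{prop}
\begin{proof}
For small $t>0$, the set on which $\Theta>0$ and
\[
J:=D-\Theta\cB_k+t\sigma_3\leq-t
\]
is non-empty. We claim that it is compact. On this set, \eqref{eq:D} shows that $\Theta\cB_k\geq t$ and that $\sigma_3$ is bounded above. The numbers $U_i/\sigma_i$, $i=1,2$, are bounded, and so are the sets $A_1,A_2$. Hence $x_1,x_2$ are bounded. Suppose that $\sigma_3\to0$ along a sequence. Then $\dist(x_k,\partial A_k)/\sigma_k$ stays bounded. As $\partial A_k$ is smooth, a subsequence of the sets $(A_k-x_k)/\sigma_k$ converges in $L^1(\gamma)$ to a half-space. So $\cB_k\leq2q_k\to0$, which is impossible. This proves the claim.

Consequently $J$ has a negative local minimum at a point where $\Theta\cB_k>0$. Dilating the three sets by a common factor, and changing $t$ accordingly, we may assume that $\sigma_3=1$ there. The point is still a local minimum if $\cB_k$ is replaced by the function $\underline\cB$ of Lemma~\ref{l:support}. Let $\xi=\nabla_x\underline\cB$ and $L=\cL\underline\cB$ at this point.

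The vanishing of the gradient in $x_i$ reads
\begin{equation}\label{eq:first}
\alpha_i(v_3-v_i)=B\,\Theta_iv_i+\mathbf 1_{\{i=k\}}\Theta\,\xi,\qquad i=1,2 .
\end{equation}
By Lemma~\ref{l:support}, this gives $|v_i-v_j|\leq C\eta\sqrt q$ and $|\ip{v_i-v_j}{v_k}|\leq C\eta q$ for all $i,j\in\{1,2,3\}$. Item 1 follows from these bounds, the bounds on $\xi$, and the identity $q-q_i=2\ip{v_i-v_k}{v_k}+|v_i-v_k|^2$. Item 2 follows from \eqref{eq:first} and the last assertion of Lemma~\ref{l:support}.

For item 3, consider at our point the operator
\[
\cM=\sum_{i,j}\rho_i\rho_j\ip{\omega_i}{\omega_j}\,\nabla_{x_i}\!\cdot\nabla_{x_j}-\sum_ir_i\sigma_i\partial_{\sigma_i}-\sigma_3\partial_{\sigma_3}.
\]
Its second order part is positive semi-definite, and $\cM\sigma_3=-1$. Minimality therefore gives $\cM(\Theta\underline\cB)<\cM D$.

On functions of $(x_i,\sigma_i)$, $i=1,2$, the operator $\cM$ acts as $r_i\cL$. On functions of $(x_3,\sigma_3)$ it acts as $\cL$, by the assumption on $\omega_1,\omega_2$. Hence \eqref{eq:PDE} yields
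\[
\cM s_i=s_i(1-r_iq_i),\qquad\cM s_3=s_3(1-q_3),\qquad\cM\rho_i=(1-r_i)\rho_i .
\]
Since $q_i-q_3=\ip{v_3-v_i}{v_i+v_3}$, we obtain
\[
\cM D=D|v_3|^2-q_3\sum_i\alpha_i(1-r_i)s_i+\sum_ir_is_i\ip{\alpha_i(v_3-v_i)}{v_i+v_3}.
\]
The product rule gives
\begin{align*}
\cM(\Theta\underline\cB)={}&B\Big(\sum_{i,j}\Theta_{ij}\ip{w_i}{w_j}+\sum_i(1-r_i)\rho_i\,\partial_{\rho_i}\Theta+\sum_i\Theta_is_i(1-r_iq_i)\Big)\\
&+r_k\Theta L+2\sum_i\Theta_i\,\rho_i\rho_k\ip{\omega_i}{\omega_k}\ip{v_i}\xi .
\end{align*}
Insert \eqref{eq:first} and $D\leq\Theta B$ into the formula for $\cM D$. Rearranging gives \eqref{eq:contact}.
\end{proof}

We fix a smooth $\chi_0:\R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$.

\subsection{Stability: the case of convex combinations}
\begin{proof}[Proof of Theorem~\ref{t:convex}]
By symmetry, we may assume $d:=a_1-a_2>0$. Note that $d\leq2M$. Put $m=\alpha_1\alpha_2$ and $\bar\rho=\alpha_1\rho_1+\alpha_2\rho_2$. Let $c_0,c_1>0$ be small constants, let $0<\eta\leq c_0d$, and put $\kappa=c_1m\eta d$. We use the weight
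\[
\Theta=\kappa\,\chi_0\Big(\frac{\bar\rho-1}{m\eta^2}-1\Big)\,\chi_0\Big(\frac{\rho_1-\rho_2}\eta\Big)\,\chi_0(s_1-a_1)\,\chi_0\Big(\frac{2(s_1-s_2-d)}d\Big).
\]
Wherever $\Theta>0$, we have
\begin{equation}\label{eq:support}
0<\bar\rho-1<2m\eta^2,\qquad|\rho_i-1|\leq2\eta,\qquad\frac d2<s_1-s_2<\frac{3d}2 .
\end{equation}
Also $|\alpha_1\rho_1-\alpha_2\rho_2|\leq\bar\rho-m\leq1$ there. So the hypotheses of Proposition~\ref{p:contact} on $\Theta$ hold when $c_0$ and $c_1$ are small.

\smallskip
\noindent\emph{Step 1: we have $D\geq\Theta\cB_k$ everywhere.} If not, apply Proposition~\ref{p:contact} with the collinear vectors
\[
\omega_1=\frac{1-\alpha_2\rho_2\eta}{\bar\rho}\,(1,0),\qquad\omega_2=\frac{1+\alpha_1\rho_1\eta}{\bar\rho}\,(1,0).
\]
The constants $C$ in this step do not depend on $c_0$ or $c_1$. By \eqref{eq:support},
\begin{equation}\label{eq:speeds}
\alpha_1(1-r_1)=2m\eta+O(m\eta^2),\qquad\alpha_2(1-r_2)=-2m\eta+O(m\eta^2).
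\end{equation}
For small $c_0$ we have $q_3\geq q/2$, and the first term of \eqref{eq:contact} is at least
\[
q_3(m\eta d-Cm\eta^2)\geq\tfrac14m\eta d\,q .
\]
We show that the other terms cost at most $C\kappa q$. Recall that $B\leq2q$. In the variables $(s_1,s_1-s_2)$, the derivatives of $\Theta$ of order at most two are $O(\kappa d^{-l})$, where $l$ counts the differentiations in the second variable.

Since $|w_1|\leq C$ and $|w_1-w_2|\leq C\eta\leq Cd$, the second term of \eqref{eq:contact} is $O(\kappa q)$.

By \eqref{eq:support} and \eqref{eq:speeds}, the vector field $\sum_i(1-r_i)\rho_i\partial_{\rho_i}$ sends $\bar\rho$ to $O(m\eta^2)$, and sends $\rho_1-\rho_2$ to $O(\eta)$. So the third term is $O(\kappa q)$.

Item 1 of the proposition and \eqref{eq:support} give $|y_1|\leq Cq$ and $|y_1-y_2|\leq Cdq$. So the fourth term is $O(\kappa q)$. Finally, $y_0\leq Cq$.

Thus \eqref{eq:contact} implies $\frac14m\eta d\,q<C\kappa q$, which is false for small $c_1$. We now fix $c_0$ and $c_1$.

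\smallskip
\noindent\emph{Step 2: the cost of the dilation.} Suppose $\cA_*>0$, and take $\eta=c_2d\sqrt{\cA_*/n}$ with $c_2$ small. Let $j$ be the element of $\{1,2\}$ different from $k$. Consider the point
\[
x_1=x_2=0,\qquad\sigma_k=\sigma_3=1,\qquad\sigma_j=1+\alpha_k\eta^2 .
\]
There $\bar\rho=1+m\eta^2$ and $s_k=a_k$. Since $\cA(A_j)\leq\cA_*$ and $n\eta^2\leq C\sqrt{\cA_*}$, Lemma~\ref{l:hess} gives
\[
|s_j-a_j|\leq C\alpha_k\eta^2\sqrt{n\cA_*}=Cc_2\,\alpha_k\,\eta d\,\cA_* .
\]
For small $c_2$, it follows that $\Theta=\kappa$ at this point. Step 1 then yields
\[
\delta+Cc_2\,m\eta d\,\cA_*\geq D\geq\tfrac18c_1\,m\eta d\,\cA_* .
\]
Taking $c_2$ small enough, we conclude that $\delta\geq c\,md^2\cA_*^{3/2}/\sqrt n$. This is trivially true if $\cA_*=0$.

By Lemma~\ref{l:direction} and the bound $|v_1-v_2|\leq2$, we finally have
\[
md^2\varepsilon^3\leq Cmd^2\big(\cA_*^{3/2}+|v_1-v_2|^2\big)\leq C\sqrt n\,\delta .\qedhere
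\]
\end{proof}

\subsection{Stability: the case when $|\alpha_1-\alpha_2|<1<\alpha_1+\alpha_2$}
In this subsection and the next, the hypotheses of Theorem~\ref{t:interior} are in force. They imply $\alpha_i\geq1/M$.

\begin{prop}\label{p:interior}
There is $u\in\s^{n-1}$ such that $\cE(A_1,u)+\cE(A_2,u)\leq C\delta$.
\end{prop}
\begin{proof}
By Lemma~\ref{l:direction}, it suffices to show $\cA_*\leq C\delta$. The first term of \eqref{eq:contact} vanishes at $s=0$, so we choose a weight that is strongly convex there.

Fix $\tau\in(0,\frac14)$, depending only on $M$, such that $(\alpha_1t_1,\alpha_2t_2)$ is admissible whenever $|t_i-1|\leq3\tau$. Let $\Lambda\geq8$ be a large constant. Let $\zeta:\R^2\to[0,3]$ be smooth and supported in $[-2M,2M]^2$, with
\[
\zeta\geq1\ \text{ on }[-M,M]^2,\qquad\zeta(s)=1+\Lambda|s|^2\ \text{ when }\Lambda|s|^2\leq1 .
\]
We take
\[
\Theta=\kappa\,\chi(\rho)\,\zeta(s),\qquad\chi(\rho)=\prod_i\chi_0\Big(\frac{\rho_i-1}\tau\Big),
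\]
where $\kappa>0$ is small in terms of $M$ and $\Lambda$. If $D\geq\Theta\cB_k$ everywhere, then $\delta\geq\kappa\cA_*/8$ and we are done. Suppose not. For small $\kappa$, Proposition~\ref{p:contact} applies with $\eta$ so small that $q_3\geq q/2$.

\smallskip
\noindent\emph{Case 1: $\Lambda|s|^2<1$ and $q>\frac34$.} Admissibility lets us choose $\omega_1,\omega_2$ with $r_1=r_2=1$. By item 2, $y_0=B|v_3|^2$ and $y_i=-Bs_i\ip{v_i}{v_3}$. After division by $\kappa\chi B$, inequality \eqref{eq:contact} becomes
\[
2\Lambda\sum_i\rho_i^2|v_i|^2-2\Lambda\sum_is_i^2\ip{v_i}{v_3}<\zeta|v_3|^2 .
\]
Put $V=|v_1|^2+|v_2|^2$. Since $|v_3|\leq2|v_i|$, the left side is at least $(\Lambda-4)V$ and the right side is at most $4V$. This is a contradiction.

\smallskip
\noindent\emph{Case 2: $\Lambda|s|^2\geq1$ or $q\leq\frac34$.} By the choice of $\tau$, we can find $\omega_1,\omega_2$ with
\[
r_i=1-\tau\chi(\rho)\operatorname{sgn}(s_i).
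\]
The first term of \eqref{eq:contact} is then at least $c\chi|s|q$. The second equals $\kappa\chi B\Gamma$, where $\Gamma=\sum_{i,j}\zeta_{ij}\ip{w_i}{w_j}$. The third is at least $-C\kappa\chi B$, because $|1-r_i|\leq\tau\chi$.

Write $C_\Lambda$ for constants that may also depend on $\Lambda$. We have $|y_i|\leq Cq$ and $|\nabla\zeta|\leq C_\Lambda|s|$, while $y_0\leq CB+C|s|q$. Dividing \eqref{eq:contact} by $\kappa\chi$, we get
\begin{equation}\label{eq:case2}
\Big(\frac c\kappa-C_\Lambda\Big)|s|\,q+B\Gamma<C_1B,
\end{equation}
where $C_1$ depends only on $M$. Fix $\Lambda=\max\{8,8C_1\}$.

If $\Lambda|s|^2\geq1$, then \eqref{eq:case2} fails for small $\kappa$, since $\Gamma\geq-C_\Lambda$ and $B\leq2q$. If $\Lambda|s|^2<1$, then $|v_k|^2\geq\frac14$, so
\[
\Gamma\geq2\Lambda\rho_k^2r_k|v_k|^2\geq\Lambda/8\geq C_1 .
\]
Again \eqref{eq:case2} fails for small $\kappa$.
\end{proof}

\subsection{Stability: the linear rate}
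Proposition~\ref{p:interior} gives $\varepsilon^2\leq C\delta$. To improve this, we linearize \eqref{eq:EB} on the lines parallel to $u$. The proposition is exactly what is needed to control the errors.

\begin{lem}\label{l:line}
Put $a_3=\alpha_1a_1+\alpha_2a_2$. Let $E_1,E_2,E_3\subset\R$ be Borel sets with $E_3\supset\alpha_1E_1+\alpha_2E_2$. Define
\begin{gather*}
f_i=\frac{\gamma(E_i)-\Phi(a_i)}{\phi(a_i)},\qquad b_i=\gamma\big(E_i\triangle(-\infty,a_i+f_i]\big),\\
e=\sum_{i=1}^2\int_{E_i\triangle(-\infty,a_i]}\min\{|t-a_i|,1\}\,d\gamma(t).
\end{gather*}
Then $f_3-\alpha_1f_1-\alpha_2f_2\geq c(b_1+b_2)-Ce$.
\end{lem}
\begin{proof}
We may assume $b_1\geq b_2$. All the quantities are bounded, so we may also assume that $e$ is small. By Lemma~\ref{l:slab}, $|f_i|+b_i\leq C\sqrt e$ for $i=1,2$. By Taylor's formula, it suffices to prove
\begin{equation}\label{eq:line}
\gamma(E_3)\geq\Phi\big(a_3+\alpha_1(f_1+b_1/4)+\alpha_2f_2\big)-Ce .
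\end{equation}
We have $\Phi^{-1}(\gamma(E_i))=a_i+f_i+O(e)$ for $i=1,2$. So \eqref{eq:line} follows from \eqref{eq:EB} if $b_1\leq C_0e$, where $C_0$ is any fixed constant.

Suppose $b_1>C_0e$. The measures of $E_1$ and $(-\infty,a_1+f_1]$ differ by $O(e)$, and $\gamma(E_1\cap(a_1+1,\infty))\leq e$. For large $C_0$, it follows that $\gamma(E_1\cap(a_1+f_1,a_1+1])\geq b_1/4$. Hence $E_1$ contains a point $a_1+h$ with $f_1+b_1/4\leq h\leq1$.

We split $E_3$ at the point $p=a_3-\alpha_1-\alpha_2$. For $i=1,2$, the set $E_i\cap(-\infty,a_i-1]$ has measure at least $\Phi(a_i-1)-e$. Applying \eqref{eq:EB} to these two sets gives
\[
\gamma(E_3\cap(-\infty,p])\geq\Phi(p)-Ce .
\]
Put $a'=a_3+\alpha_1h$ and $t_0=(a'-p)/\alpha_2$, so that $1\leq t_0\leq C$. The set $E_3$ contains $a'+\alpha_2(E_2-a_2)$. With $\psi(t)=\mathbf 1_{E_2}(a_2+t)-\mathbf 1_{\{t\leq0\}}$, we obtain
\[
\gamma(E_3\cap(p,\infty))\geq\Phi(a')-\Phi(p)+\alpha_2\int_{-t_0}^{t_0}\psi(t)\,\phi(a'+\alpha_2t)\,dt .
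\]
Now $\int_{-t_0}^{t_0}|t\psi(t)|\,dt\leq Ce$, and $\int_{-t_0}^{t_0}\psi(t)\,dt=f_2+O(e)$. So the last integral in the display is $\phi(a')f_2+O(e)$. Adding the two estimates gives $\gamma(E_3)\geq\Phi(a'+\alpha_2f_2)-Ce$, which implies \eqref{eq:line}.
\end{proof}

Choose unit vectors $\omega_1,\omega_2,\omega_3\in\R^2$ with $\omega_3=\alpha_1\omega_1+\alpha_2\omega_2$. By the hypotheses of Theorem~\ref{t:interior}, $|\ip{\omega_i}{\omega_j}|\leq\varrho$ for $i\neq j$, where $\varrho\in(0,1)$ depends only on $M$. Let $X_i$ be the image of $\omega_i$ under one $(n-1)\times2$ matrix with independent standard normal entries. Each $X_i$ is a standard Gaussian vector, and $X_3=\alpha_1X_1+\alpha_2X_2$.

We shall use Nelson's hypercontractivity theorem \cite{Nel73} in two forms. First, the operator $T_rF(x)=\E F(rx+\sqrt{1-r^2}\,G)$ is a contraction from $L^p(\gamma)$ to $L^2(\gamma)$ when $r^2\leq p-1$. Second,
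\begin{equation}\label{eq:hyper}
\Pp(X_i\in E,\ X_j\in E')\leq\big(\gamma(E)\gamma(E')\big)^{1/(1+\varrho)},\qquad i\neq j .
\end{equation}
The next lemma is a Gaussian $L^1$ analogue of the linearity test of \cite{BLR93}.

\begin{lem}\label{l:linear}
Let $f_1,f_2,f_3$ be bounded measurable functions on $\R^{n-1}$, and put $S=f_3(X_3)-\alpha_1f_1(X_1)-\alpha_2f_2(X_2)$. There are affine functions $\ell_1,\ell_2$ with the same gradient such that
\[
\|f_1-\ell_1\|_1+\|f_2-\ell_2\|_1\leq C\,\E|S| .
\]
\end{lem}
\begin{proof}
In this proof, indices run over $\{1,2,3\}$. For a triple $F=(F_1,F_2,F_3)$, write $S_F=\sum_iF_i(X_i)$ and $\|F\|_p=\sum_i\|F_i\|_p$. Let $\cN$ be the space of affine triples with $S_F=0$. The gradients of such a triple have the form $(-\alpha_1w,-\alpha_2w,w)$. So it suffices to prove $\dist_1(F,\cN)\leq C\|S_F\|_1$, where $\dist_p$ is the distance in the norm $\|\cdot\|_p$.

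\smallskip
\noindent\emph{Step 1: for $1<p\leq2$, we have $\dist_p(F,\cN)\leq C_p\|S_F\|_p$.} Define
\[
(\cT F)_i=-\sum_{j\neq i}T_{\ip{\omega_i}{\omega_j}}F_j,
\]
so that $(F-\cT F)_i(X_i)=\E[S_F\mid X_i]$. On Hermite polynomials of degree $l$, the operator $I-\cT$ acts by the matrix $(\ip{\omega_i}{\omega_j}^l)_{i,j}$. This is the Gram matrix of the tensors $\omega_i^{\otimes l}$. It has rank $\min\{l+1,3\}$, and it tends to the identity as $l\to\infty$. Its non-zero eigenvalues are therefore at least $c$, uniformly in $l$ and in our compact set of coefficients. The kernels for $l=0,1$ make up $\cN$. Hence $\dist_2(F,\cN)\leq C\|F-\cT F\|_2$.

Choose $N$ with $\varrho^{2N}\leq p-1$. By hypercontractivity,
\[
\dist_2(\cT^NF,\cN)\leq C\|\cT^N(F-\cT F)\|_2\leq C_p\|S_F\|_p .
\]
By telescoping, also $\|F-\cT^NF\|_p\leq C_p\|S_F\|_p$. This proves Step 1.

\smallskip
\noindent\emph{Step 2: the case $p=1$.} Subtracting an element of $\cN$ and rescaling, we may assume $\|F\|_1=\dist_1(F,\cN)=1$. Define $\nu\in(0,\frac12)$ by $2/(1+\varrho)=1+2\nu$. If $|F_i(X_i)|>3t$, then either $|S_F|>t$, or $|F_j(X_j)|>t$ for some $j\neq i$. By \eqref{eq:hyper} and Markov's inequality,
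\[
\gamma(|F_i|>3t)\leq\Pp(|S_F|>t)+2t^{-1-2\nu}.
\]
Let $F'$ be obtained by truncating each $F_i$ at the levels $\pm3R$. Integrating over $t>R$ gives
\[
\|F-F'\|_1\leq C\big(\|S_F\|_1+R^{-2\nu}\big).
\]
The same bound holds for $\|S_{F'}\|_1$. Since $|S_{F'}|\leq9R$, for $p=1+\nu$ we get
\[
\|S_{F'}\|_p^p\leq C\big(R^\nu\|S_F\|_1+R^{-\nu}\big).
\]
On the other hand, Step 1 gives $1\leq\|F-F'\|_1+C\|S_{F'}\|_p$. Taking $R$ to be a large constant, we conclude that $\|S_F\|_1\geq c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:interior}]
Take $u$ from Proposition~\ref{p:interior}, and write $y=(t,x)$ with $t=\ip yu$. Let $f_i(x)$ and $b_i(x)$ be the quantities of Lemma~\ref{l:line} for the section $\{t:(t,x)\in A_i\}$. The $f_i$ are bounded, and
\[
\int f_1\,d\gamma=\int f_2\,d\gamma=0,\qquad\int f_3\,d\gamma=\frac{\Phi(a_3+\delta)-\Phi(a_3)}{\phi(a_3)}\leq C\delta .
\]
Let $S$ be as in Lemma~\ref{l:linear}, so that $\E S\leq C\delta$. Apply Lemma~\ref{l:line} to the sections over $X_1,X_2,X_3$. It gives
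\[
S\geq c\big(b_1(X_1)+b_2(X_2)\big)-Ce,
\]
where $\E e=\cE(A_1,u)+\cE(A_2,u)\leq C\delta$. Consequently $\|b_1\|_1+\|b_2\|_1+\E|S|\leq C\delta$.

Let $\ell_1,\ell_2$ be given by Lemma~\ref{l:linear}; if $n=1$, take $\ell_i=0$. The half-spaces $H_i=\{(t,x):t\leq a_i+\ell_i(x)\}$ have the same outer normal, and
\[
\gamma(A_i\triangle H_i)\leq\|b_i\|_1+\|f_i-\ell_i\|_1\leq C\delta .
\]
Translating $H_i$ so that its measure equals $\gamma(A_i)$ at most doubles this error.
\end{proof}

\subsection{The sharpness of the estimates}\label{sec:sharp}
\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Write $y=(y_1,x)$. We begin with a remark on sets $E$ that are invariant under $x\mapsto-x$. Let $H=H_{u,a}$, let $H'$ be its image under this reflection, and let $H_0=\{u_1y_1\leq a\}$. Then $H\cap H'\subset H_0\subset H\cup H'$, and so
\begin{equation}\label{eq:reflect}
\gamma(E\triangle H_0)\leq2\gamma(E\triangle H).
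\end{equation}

Let $f(x)=(|x|^2-(n-1))/\sqrt{2(n-1)}$, and consider the convex sets
\[
K_r=\{y_1+tf(x)\leq r\},\qquad F(r)=\gamma(K_r)=\E\,\Phi(r-tf(G)).
\]
They are translates of each other, so $(1-\lambda)K_{r_1}+\lambda K_{r_2}=K_{(1-\lambda)r_1+\lambda r_2}$.

The variable $f(G)$ is a normalized sum of $n-1$ independent copies of one fixed variable. For $j=0,1,2$, the function $w\mapsto\Phi^{(j)}(r-tw)$ has third derivative $O(t^3)$. Replace the summands one at a time by normal variables with the same mean and variance. Taylor's formula then shows that $F$ is within $Ct^3/\sqrt n$ of $\Phi(r/\sqrt{1+t^2})$ in the $C^2$ norm. For $t\leq c$, it follows that on $[-2M,2M]$ the function $\Phi^{-1}\circ F$ has derivative at least $\frac12$ and second derivative $O(t^3/\sqrt n)$, and that it takes every value in $[-M,M]$. Take $A_i=K_{r_i}$ with $F(r_i)=\Phi(a_i)$. The bound on $\delta$ follows.

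Since $\gamma(K_r\triangle\{y_1\leq r\})\leq t$, we have $\varepsilon\leq Ct$. The variable $f(G)$ has mean $0$, variance $1$ and fourth moment at most $15$. Hence $\Pp(f(G)\geq c)\geq c$ and $\Pp(f(G)\leq-c)\geq c$. So for $|y_1-r_i|<ct$, the section of $K_{r_i}$ at height $y_1$ has measure in $[c,1-c]$. By \eqref{eq:reflect}, $\varepsilon\geq ct$.

For the last assertion, take $A_1=\{-R\leq y_1\leq0\}$ and $A_2=\{y_1\leq0\}$ with $R$ large. Then $\delta=-\alpha_1a_1\leq C\Phi(-R)$. By \eqref{eq:reflect}, $\varepsilon$ is comparable to $\Phi(-R)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:BE}]
After an increasing affine change of $f$, we may assume that $Z$ is standard. Denote the supremum by $\kappa$, which we may assume to be small. Apply Theorem~\ref{t:convex} with $M=2$ and $\lambda=\frac12$ to $A_1=\{f\leq-1\}$ and $A_2=\{f\leq1\}$. Their average lies in $\{f\leq0\}$, so $\delta\leq C\kappa$. Since $A_1=-A_1$, for every $u$ we have
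\[
\gamma(A_1\triangle H_{u,a_1})\geq\tfrac12\gamma(H_{u,a_1}\triangle H_{-u,a_1})\geq c .
\]
As $|a_1-a_2|\geq1$, the theorem gives $\kappa\geq c/\sqrt n$.
\end{proof}

\section{The Ehrhard--Gr\"unbaum inequality}\label{sec:grun}
\begin{proof}[Proof of Theorem~\ref{t:grun}]
We may assume that $u$ is the first coordinate vector. Let $I$ be the interior of the projection of $K$ onto the first axis. For $r\in I$, let $h(r)\in(0,1]$ be the Gaussian measure of the section of $K$ at height $r$, with $h=1$ if $n=1$. By Ehrhard's inequality, $\Phi^{-1}\circ h$ is concave or identically $+\infty$.

As in \cite{FLLMT}, Ehrhard's inequality also shows that $r\mapsto\Phi^{-1}(\gamma(K\cap H_{u,r}))$ is concave on $I$. Its inverse $T:(-\infty,a)\to I$ is convex, increasing and $C^1$. It satisfies $T(s)\geq s$ and
\begin{equation}\label{eq:MA}
h(T(s))\,\phi(T(s))\,T'(s)=\phi(s).
\end{equation}
Let $Y$ be a standard normal variable conditioned to be less than $a$. Its mean is $m=-\phi(a)/\Phi(a)<a$. The variable $T(Y)$ has the law of the first coordinate under $\gamma$ conditioned on $K$. Therefore
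\[
e=\E[T(Y)-Y],\qquad\E\,T(Y)=T(m+\Delta).
\]
Since $T(s)\geq s$, we get $\Delta\leq e$. Also $e\leq2|m|\leq C$, because $|v|\leq1$ for the set $K$.

Suppose that the bound $\Delta\geq ce$ fails. Then there is a sequence of sets, in arbitrary dimensions, with $e_j>0$ and $\Delta_j/e_j\to0$. Along a subsequence, $a_j\to a$, $m_j\to m$ and $e_j\to e_\infty$. The functions
\[
\tau_j(s)=\frac{T_j(s)-s}{e_j}
\]
are convex and non-negative, with $\E\,\tau_j(Y_j)=1$. So they and their derivatives are locally uniformly bounded on $(-\infty,a)$, and we may assume that $\tau_j\to\tau$ locally uniformly. Moreover,
\[
1-\tau_j(m_j)=\frac{T_j(m_j+\Delta_j)-T_j(m_j)}{e_j}\longrightarrow0 .
\]
The left side is the mean, at $Y_j$, of the difference between $\tau_j$ and its tangent line at $m_j$. By Fatou's lemma, $\tau$ is affine, say $\tau(s)=p_0+p_1s$, and $\tau(m)=1$. By convexity, $\tau_j'\to p_1$ locally uniformly.

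\smallskip
\noindent\emph{Case 1: $e_\infty=0$.} By \eqref{eq:MA},
\[
h_j(T_j(s))=\frac{\exp\big(e_js\tau_j(s)+e_j^2\tau_j(s)^2/2\big)}{1+e_j\tau_j'(s)}.
\]
Hence $(1-h_j)/e_j$ converges locally uniformly on $(-\infty,a)$ to
\[
N(s)=p_1-p_0s-p_1s^2 .
\]
This polynomial is non-constant and has only real roots. It is non-negative on $(-\infty,a)$. Choose a compact subinterval on which $N>0$. There $\log N$ is strictly concave. However, the functions
\[
|\Phi^{-1}(e_j)|\,\big(\Phi^{-1}(1-h_j)-\Phi^{-1}(e_j)\big)
\]
are convex there. They converge to $\log N$, because $\Phi(-t)\sim\phi(t)/t$ as $t\to\infty$. This is a contradiction.

\smallskip
\noindent\emph{Case 2: $e_\infty>0$.} Now $T_j\to T$, where $T(s)=s+e_\infty\tau(s)$ is affine. Its slope is positive, by \eqref{eq:MA} and $h_j\leq1$. The functions $h_j$ converge locally uniformly on $(-\infty,T(a))$ to a positive function $h$ satisfying \eqref{eq:MA}. The planar sets
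\[
L_s=\{(r,y):r\leq T(s),\ \Phi(y)\leq h(r)\},\qquad s<a,
\]
are convex and satisfy $\gamma(L_s)=\Phi(s)$. Since $T$ is affine, $\frac12L_s+\frac12L_{s'}\subset L_{(s+s')/2}$. So any two of them give equality in \eqref{eq:EB}. By Theorem~\ref{t:convex}, each $L_s$ is a half-plane up to a null set. As $h>0$, this half-plane is $\{r\leq T(s)\}$, and thus $T(s)=s$. This contradicts $T(m)=m+e_\infty$.

\smallskip
We have proved $ce\leq\Delta\leq e$. Lemma~\ref{l:slab} gives $\gamma(K\triangle H_{u,a})^2\leq Ce$. Finally, consider the paraboloid $K_0$ of Section~\ref{sec:sharp}. It has $|a|\leq Ct^3$, and so $\Delta\leq e\leq Ct^2$, whereas $\gamma(K_0\triangle H_{u,a})\geq ct$. Letting $t\to0$ shows that the exponent $2$ is optimal.
\end{proof}

\end{document}
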